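# An Iterated Logarithm Hierarchy of Sublinear Query Approximation Schemes for Fractional Vector Bin Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-dimensional vector bin packing, $n$ vectors from $[0,1]^2$ are placed in bins of capacity one in each coordinate. We ask how many items must be read to estimate the fractional optimum, the value of the configuration linear program, within $\epsilon n$. Write $\log^{(h)}$ for the logarithm iterated $h$ times. For every small fixed $\epsilon$ and all large $n$, the answer lies between
$$\frac{n}{\log^{(h_1)}n}\quad\text{and}\quad\frac{n}{\log^{(h_2)}n},\qquad h_1=\Omega(\epsilon^{-1/5}),\quad h_2=O(\epsilon^{-2}).$$
Thus $o(n)$ queries suffice at every fixed accuracy, but no fixed iterate of the logarithm can be saved at all accuracies. An infinite hierarchy appears already when all coordinates lie in $(1/11,1/9)$. The lower bound holds for adaptive algorithms. The upper bound uses uniform sampling, and holds for the fractional optimum of every packing problem whose feasible bins are closed under taking subsets. It bounds the number of queries, not the running time.

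## 1. Introduction

The optimum of classical bin packing can be estimated from a small part of the input. Batu, Berenbrink and Sohler [3] showed this for weighted sampling. Beigel and Fu [4] showed that, with uniform sampling, the complexity is $n/s$ up to logarithmic factors, where $s$ is the total size of the items. Varying $s$ gives their hierarchy of sublinear approximation schemes. If the sizes are bounded below by a constant, a constant number of samples is enough.

These algorithms rely on the linear order of the item sizes. We ask what uniform sampling can achieve without such an order, starting with items that consume two resources.

The quantity we estimate is the value of the configuration linear program. In one dimension it differs from the integral optimum by a lower order term [13], so it is also what the schemes in [3, 4] estimate. In two dimensions the integral optimum has no asymptotic polynomial time approximation scheme unless P = NP [23, 19]. The fractional optimum has one in every fixed dimension $d$, and determines the integral optimum within a factor $O(\log d)$ [2]. In the streaming model, where the whole input is read, Cormode and Veselý [6] give a $(d+\epsilon)$-approximation. We know of no published approximation scheme with sublinear query complexity for $d\ge2$.

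Some estimation problems are known to be only slightly sublinear. Counting the distinct elements of a list takes $\Theta(n/\log n)$ samples [22, 24]. Estimating the matching size of a graph with $m$ edges takes $m^{1-o(1)}$ edge samples [12]. Estimation from induced subgraphs on a vanishing fraction of the vertices is studied in [14].

We show that fractional vector bin packing is much closer to linear than counting distinct elements. For some fixed accuracy, $n/\log\log n$ queries are not enough. For a smaller one, $n/\log\log\log n$ queries are not enough, and so on. This lower bound is our main contribution. We complement it with an algorithm, and conclude that the number of iterated logarithms is $(1/\epsilon)^{\Theta(1)}$. The exponents in our two bounds differ. The form of the answer resembles the tower of polynomial height in Szemerédi's regularity lemma [10].

Section 2 defines the model and outlines the methods. Section 3 contains the main construction. Section 4 states the results and proves the lower bound. Sections 5 and 6 give the algorithm. The main result is Theorem 6.

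## 2. Models of Computation and Overview of Methods

We write $\log^{(h)}$ and $\exp^{(h)}$ for the $h$-fold iterates of $\log_2x$ and $2^x$.

**Definition 1.**

- A *packing instance* on $V=[n]$ is a family of *feasible* sets that contains all singletons and is closed under taking subsets. $Opt$ is the least number of feasible sets that cover $V$.
- In a *$d$-dimensional vector instance* the items are vectors in $[0,1]^d$. A set is feasible if its sum is at most $1$ in every coordinate.
- The *fractional optimum* is
$$LP=\min\Big\{\sum_Cx_C:\ x\ge0,\ \sum_{C\ni v}x_C=1\text{ for all }v\in V\Big\},$$
where $C$ ranges over the nonempty feasible sets.

**Query Model:** The algorithm knows $n$. For a vector instance, a query returns the vector with a chosen index. For a general instance, the algorithm learns which subsets of the queried items are feasible. An *$\epsilon$-estimator* outputs a number within $\epsilon n$ of $LP$ with probability at least $3/4$. Its running time is unrestricted. If a bin holds at most $k$ items, then $LP\ge n/k$, so the relative error is at most $k\epsilon$.

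**Uniform Sampling:** A *$p$-sample* of a set contains each element independently with probability $p$.

**Definition 2.** The *height* $H(\epsilon)$ of a class of instances is the least $h\ge1$ such that, for all large $n$, the class has an $\epsilon$-estimator with at most $n/\log^{(h)}n$ queries.

### 2.1. Overview of Our Method

**The lower bound.** We build a gadget with a secret color. Every good packing respects the color, but a sample reveals it only with a small probability $\delta$. Many such gadgets together encode one entry of a list, in a way that a single bin can check. The color of a larger gadget then specifies which of several lists has many distinct entries. It is revealed only if many entries are revealed together, so $\log(1/\delta)$ grows almost exponentially from one level to the next.

With $k$ colors, a level loses only about a $2/k$ fraction of the effect on the optimum. This is why polynomially many levels are possible.

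The lists come from moment matching, as in lower bounds for distinct elements [18, 22]. We use the change of measure of Wu and Yang [24] and interpolation nodes like those of Špalek [21]. The encoding of an entry adapts the Ruzsa–Szemerédi graphs of Fischer et al. [8]. Testing an exact sum with two coordinates is the device used in [23].

**The upper bound.** We maintain a sparse family of sets, called links, and treat the constraints along links exactly. This sparse program has a local algorithm, in the spirit of [17]. We estimate its value by extrapolating in the sampling rate, as in the prediction of unseen species [16].

The other constraints are summarized by one of a small family of candidate functions. Here we combine exhaustive sampling [9] with the idea behind sparsification [11] and hypergraph containers [1, 20]. If the estimate is too low, the selected candidate yields new links. A potential function bounds the number of rounds, and each round costs a bounded number of exponentials.

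### 2.2. Standard Tools

Besides linear programming duality and the Chernoff–Hoeffding bounds, we use three facts.

- *Bounded differences* [15]. Suppose a function of independent variables changes by at most $c_v$ when variable $v$ changes. It then exceeds its mean by $t$ with probability at most $\exp(-2t^2/\sum c_v^2)$. The same holds for the lower tail.
- *Sunflowers* [7]. Among more than $k!\,j^k$ distinct sets of size at most $k$, there are $j+1$ whose pairwise intersections are all equal.
- *Subgradient descent* [5]. Let $\Psi$ be convex on $[0,1]^m$, with subgradient entries at most $b$ in absolute value. Run projected subgradient descent from $0$ with step $1/(b\sqrt r)$. The average of the first $r$ iterates has value at most $\min\Psi+mb/\sqrt r$.

The distance between distributions always means total variation distance.

## 3. Hiding a Color from Random Sampling

Fix integers $k\ge3$ and $h\ge2$, and put
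$$\kappa=k^2-1,\qquad\vartheta=(1-2/k)^h,\qquad\gamma=\frac{\vartheta}{10kh}.$$
Constants in this section may depend on $k$ and $h$.

### 3.1. Two Kinds of Lists

For an integer $D$, let $N=D^2$ and $K=\lfloor D^{1/6}\rfloor$. A *list* is a map $f:[N]\to[D]\cup\{\perp\}$.

A list is *spread* if one can choose at least $(1-\gamma)N$ positions whose entries lie in $[D]$, with no value chosen more than $D$ times. It is *clumped* if it takes at most $\gamma D$ values in $[D]$.

**Lemma 3.** For all large $D$ there is a distribution on spread lists and a distribution on clumped lists whose restrictions to any $K$ positions are at distance at most $2^{-K}$.

**Proof.** Let $\beta=\gamma/20$. Interpolation at $\beta,1^2,\dots,K^2$ gives
$$g(0)=\ell_0g(\beta)+\sum_{i=1}^K\ell_ig(i^2)$$
for every polynomial $g$ of degree at most $K$. Here $\ell_0>0$, and for $i\ge1$,
$$|\ell_i|=\frac{\beta}{i^2-\beta}\cdot\frac{2\,K!^2}{(K-i)!\,(K+i)!}\le\frac{2\beta}{i^2-\beta}.$$
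Hence $\sum_{i\ge1}|\ell_i|\le4\beta$. Move the negative terms to the left side and normalize. This gives random variables $Y,Y'\in[0,K^2]$ with the same first $K$ moments, such that $\Pr[Y=0]\ge1-4\beta$ and $Y'\ge\beta$.

Put $X=1+Y/\beta^2$. Define $\Lambda$ by $\Pr[\Lambda=x]=\Pr[X=x]/x$ for $x\ge1$, with the remaining mass at $0$. Define $\Lambda'$ from $Y'$ in the same way. Since $E\Lambda^j=EX^{j-1}$, both variables have mean $1$, and their first $K$ moments agree. They are bounded by $B=1+K^2/\beta^2$, and
$$\Pr[\Lambda=1]\ge1-4\beta,\qquad\Pr[\Lambda'\ne0]\le\beta.$$

Draw independent copies $\lambda_1,\dots,\lambda_D$ of one of the two variables, and condition on $\sum\lambda_r\le(1+\beta)D$. The excluded event has probability at most
$$\eta=\exp(-2\beta^2D/B^2)=\exp(-\Omega(D^{1/3})).$$
Let each entry of the list independently equal $r$ with probability $\lambda_r/((1+\beta)D)$, and $\perp$ with the remaining probability.

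The probability of a pattern on $K$ positions is a polynomial of degree at most $K$ in $\lambda$. Its unconditioned expectation is the same in both cases. On $[0,B]^D$, the absolute values of these polynomials sum to at most $(1+2B)^K$. So the two restrictions are at distance
$$O\big(\eta(1+2B)^K\big)=\exp(-\Omega(D^{1/3})).$$

Each of the following holds except with probability $\exp(-\Omega(D))$.

- For $\Lambda$, at least $(1-5\beta)D$ indices have $\lambda_r=1$, and each of them occurs at least $(1-2\beta)D$ times. The list is then spread.
- For $\Lambda'$, at most $2\beta D$ indices have $\lambda_r\neq0$. The list is then clumped.

Conditioning on these events proves the lemma. ∎

### 3.2. The Gadgets

Let $n$ be large. Let $q_h$ be the least power of two that is at least $7\log\log n$. For $i=h,\dots,2$, let $q_{i-1}$ be the least power of two that is at least $28\log q_i$. Then $q_1=\Theta(\log^{(h+1)}n)$, so every $q_i$ tends to infinity. At level $i$ we write $q=q_i$ and $D=2^q$, with $N$ and $K$ as above. The *colors* are the elements of $\mathbb Z_k$.

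**Directions.** Choose $D$ distinct polynomials over $\mathbb F_q$ of degree at most $q/k$. This is possible because $q^{q/k}\ge2^q$. Their graphs are $q$-element subsets of $\mathbb F_q^2$, and any two share at most $q/k$ points.

For each color $\tau$, place the indicator vectors of these graphs in a separate group of $q^2$ coordinates. This gives vectors $a_{\tau,r}\in\{0,1\}^{kq^2}$ for $r\in[D]$. Put $a_{\tau,\perp}=0$.

Let $\Omega=[q^3]^{kq^2}$, so $|\Omega|\le2^{q^3}$. A *progression* in direction $a$ is a sequence $x,x+a,\dots,x+(k-1)a$ in $\Omega$. Cutting the lines in direction $a_{\tau,r}$ into progressions leaves only points with some coordinate above $q^3-k$. These form at most a $k^2/q\le\gamma$ fraction of $\Omega$. So each direction has
$$P=\lfloor(1-\gamma)|\Omega|/k\rfloor$$
disjoint progressions.

Given one list $f_\tau$ for each color $\tau$, give $(j,x)\in[N]\times\Omega$ the color
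$$\chi(j,x)=\Big\lfloor\frac1q\sum_\tau\langle a_{\tau,f_\tau(j)},x\rangle\Big\rfloor\bmod k.$$
Along a progression in direction $a_{\tau,r}$, the function $\chi(j,\cdot)$ behaves in one of two ways.

- **(A)** If $f_\tau(j)=r$, the sum increases by $q$ at each step. The colors are $c,c+1,\dots,c+k-1$ for some $c$.
- **(B)** If $f_\tau(j)\ne r$, the sum varies by less than $q$ in total. At most two colors occur, so the colors differ from every sequence $c,c+1,\dots,c+k-1$ in at least $k-2$ places.

**Vertices and edges.** We define a $\kappa$-uniform hypergraph. A gadget of level $i$ has $k$ *pools*, one for each color, of $s_i$ vertices each. A *reading of color $c$* at the gadget consists of one vertex from each of its pools other than pool $c$.

At level $0$, let $s_0=k-2$. For each color $\tau$ there are $\kappa-(k-2)$ further vertices, called *keys*. Together with pool $\tau$ they form an edge of color $\tau$.

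At level $i\ge1$, let
$$s_i=(k-2)\lceil(1-\gamma)N\rceil Ps_{i-1}.$$
The gadget has a *child* of level $i-1$ for every $(j,x)\in[N]\times\Omega$. It also has a *target set* $T_{\tau,r}$ of $DPs_{i-1}$ vertices for each color $\tau$ and each $r\in[D]$.

To form one of its edges, choose $j\in[N]$, $r\in[D]$, colors $\tau$ and $c$, and a progression $x_0,\dots,x_{k-1}$ in direction $a_{\tau,r}$. The edge has color $\tau$ and consists of

- a reading of color $c+t$ at the child $(j,x_t)$, for $t=0,\dots,k-1$;
- one vertex of $T_{\tau,r}$;
- $k-2$ vertices of the gadget's own pool $\tau$.

The *template* consists of one gadget of level $h$, called the root, its descendants, and $(3k-3)s_h/(k-2)$ *fillers*. It also has *final edges*. Each consists of $k-2$ disjoint readings of color $0$ at the root and $3k-3$ fillers. All edges have $\kappa$ vertices.

**States.** We put a gadget in *state* $\sigma\in\mathbb Z_k$ by the following random procedure.

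At level $0$, the keys of colors other than $\sigma$ become *inactive*. At a higher level, draw independent lists from Lemma 3, with $f_\sigma$ spread and every other $f_\tau$ clumped. Then independently put each child $(j,x)$ in state $\chi(j,x)$.

All other vertices are *active*. An edge is *usable* if all its vertices are active.

### 3.3. The State Affects the Packing but Is Hidden from the Sample

Let $m$ be the number of vertices of the template. Then $m=2^{O(q_h^3)}=n^{o(1)}$, and $m\to\infty$.

**Lemma 4.** There is an integer $\mu$ such that the following hold for every outcome of the random choices.

1. If the root has state $0$, the usable edges contain a matching of size $\mu$.
2. If the root has state $1$, every fractional matching of usable edges has size at most
$$\mu-\frac{\vartheta m}{8k^2(k+h)}.$$

**Proof.** Let $S_i$ be $s_i$ times the number of gadgets of level $i$. By the definition of $s_i$,
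$$(1-3\gamma)(1-2/k)\le S_i/S_{i-1}\le1.$$
Hence $S_h\ge0.9\,\vartheta S_0$. Level $0$ has at most $3k^2S_0$ vertices, each higher level adds at most $(k+1)S_0$, and there are at most $6S_0$ fillers. Thus $m\le4k(k+h)S_0$. Define
$$\mu=\frac{S_0+\dots+S_h+S_h}{k-2}.$$

*Part 1.* In each gadget of level $0$, take its usable edge. In a gadget of level $i\ge1$ and state $\sigma$, choose $\lceil(1-\gamma)N\rceil$ positions that witness that $f_\sigma$ is spread. For each such position $j$, take $P$ disjoint progressions in direction $a_{\sigma,f_\sigma(j)}$. On each progression take $s_{i-1}$ edges of color $\sigma$ whose readings equal the states of the children. Such edges exist by (A).

The chosen edges need $s_i$ vertices of pool $\sigma$ and at most $DPs_{i-1}$ vertices of each target set. A child is read at most $s_{i-1}$ times, and the readings avoid the pool used by its own edges. So all edges can be chosen disjoint. If the root has state $0$, we can add $s_h/(k-2)$ final edges, for a total of $\mu$.

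*Part 2.* Fix a fractional matching $x$ of usable edges. For a gadget $G$ of level $i$ and state $\sigma$, define:

- $\mathrm{good}(G)$ as $k-2$ times the weight of its edges of color $\sigma$;
- $\mathrm{bad}(G)$ as $k-2$ times the weight of its edges of other colors;
- $\mathrm{err}(G)$ as the total weight of readings at $G$ whose color is not $\sigma$, counted with multiplicity.

Every reading counted by $\mathrm{err}(G)$ uses a vertex of pool $\sigma$. Therefore
$$\mathrm{good}(G)+\mathrm{err}(G)\le s_i.\tag{1}$$

At level $0$ we have $\mathrm{bad}(G)=0$. At a higher level, consider an edge of color $\tau\ne\sigma$. If $f_\tau(j)=r$, it uses one of at most $k\gamma D$ target sets, because the lists other than $f_\sigma$ are clumped. Such edges have total weight at most $k\gamma D\cdot DPs_{i-1}\le\gamma N|\Omega|s_{i-1}$. If $f_\tau(j)\neq r$, the edge has at least $k-2$ wrong readings, by (B). Hence
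$$\mathrm{bad}(G)\le k\gamma N|\Omega|s_{i-1}+\sum_{G'\text{ child of }G}\mathrm{err}(G').\tag{2}$$

Since the root has state $1$, $\mathrm{err}(\text{root})$ is $k-2$ times the weight of the final edges. Summing (1) and (2) over all gadgets gives
$$(k-2)\sum_ex_e=\sum_G\big(\mathrm{good}(G)+\mathrm{bad}(G)\big)+\mathrm{err}(\text{root})\le\sum_{i=0}^hS_i+k\gamma hS_0.$$
As $k\gamma h=\vartheta/10$, we obtain
$$\mu-\sum_ex_e\ge\frac{0.8\,\vartheta S_0}{k-2}\ge\frac{\vartheta m}{8k^2(k+h)}.\qquad∎$$

The *view* of a gadget or template is a $p$-sample of its vertices, including those of its descendants, with each sampled vertex marked active or inactive.

**Lemma 5.** Let $p=2/\log^{(h-1)}n$. For large $n$, the views of the template under any two root states are at distance at most $1/n$.

**Proof.** Let $\delta_i$ be the least $\delta$ such that the view of a level $i$ gadget in state $\sigma$ has a law of the form $(1-\delta)Q+\delta Q_\sigma$, with $Q$ independent of $\sigma$. Taking the pointwise minimum of the $k$ laws shows that $\delta_i$ is at most $k$ times their largest pairwise distance.

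**Claim 5.1.** If $\delta_{i-1}\le2^{-q_i^4}$, then $\delta_i\le2^{-2^{q_i/7}}$.

*Proof.* Declare each child *exposed* with probability $\delta_{i-1}$, independently of the other children and of the lists. Draw the view of an exposed child in state $c$ from $Q_c$, and the views of the other children from $Q$. This produces the correct joint law.

More than $K$ children are exposed with probability at most $(N|\Omega|\delta_{i-1})^K\le2^{-K}$. Given a set of at most $K$ exposed children, the view depends on the lists only through at most $K$ positions. Changing the state of the gadget changes the laws of two lists. By Lemma 3, the two conditional views are at distance at most $2\cdot2^{-K}$.

Thus $\delta_i\le3k2^{-K}$. The claim follows since $K=\lfloor2^{q_i/6}\rfloor$. ∎

A gadget of level $0$ has at most $k^3$ vertices, so $\delta_0\le k^3p$. This is at most $2^{-q_1^4}$, because $q_1=O(\log\log(1/p))$. Our parameters satisfy $2^{q_i/7}\ge q_{i+1}^4$ and $2^{q_h/7}\ge\log n$. Induction gives $\delta_h\le1/n$. ∎

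## 4. Main Results

**Theorem 6 (Main).** There are absolute constants $c_1,c_2>0$ such that the following hold for all sufficiently small $\epsilon>0$.

1. For $d$-dimensional vector instances with any $d\ge2$, and also for the class of all packing instances,
$$c_1\epsilon^{-1/5}\le H(\epsilon)\le c_2\epsilon^{-2}.$$
2. For two-dimensional instances with all coordinates in $(1/11,1/9)$,
$$c_1\log(1/\epsilon)\le H(\epsilon)\le c_2/\epsilon.$$

It is derived from the next two theorems.

**Theorem 7.** Fix integers $k\ge3$ and $h\ge2$. Let $b=k^2+1$ and
$$\epsilon\le\frac{(1-2/k)^h}{100\,k^4(k+h)}.$$
For all large $n$, every $\epsilon$-estimator for two-dimensional instances needs more than $n/\log^{(h-1)}n$ queries. This holds even if all coordinates lie in $(\frac1{b+1},\frac1{b-1})$ and have $O(b\log n)$ bits.

**Proof.** Take $M=\lfloor n/(4m)\rfloor$ independent copies of the template, all with the same root state $\sigma\in\{0,1\}$. Fix a rule for choosing the matching in part 1 of Lemma 4. Let $\pi_e$ be the probability that it contains the edge $e$ when the root has state $0$.

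We create items with labels in the free abelian group generated by symbols $\alpha$, $\omega$, $\xi_v$ for template vertices $v$, and $\zeta_c$ for copies $c$.

- Vertex $v$ of copy $c$ gives one item. Its label is $\xi_v+\zeta_c$ if it is active, and $\omega$ otherwise.
- Each copy $c$ has $\mu$ *anchors*, with label $\alpha-\kappa\zeta_c$.
- Each edge $e$ of the template has $\lceil M\pi_e+M^{2/3}\rceil$ *connectors*, with label $-\alpha-\sum_{v\in e}\xi_v$.

The template has at most $m^\kappa=n^{o(1)}$ edges, so there are at most $2M\mu$ connectors. We have thus created at most $4Mm\le n$ items. Add items with label $\omega$ until there are $n$.

Consider $b=\kappa+2$ items whose labels sum to zero. None has label $\omega$. The coefficient of $\alpha$ forces equal numbers of anchors and connectors. The coefficients of the $\zeta_c$ force $\kappa$ vertex items per anchor. So there is exactly one anchor and one connector, and the other items form the connector's edge, usable in the anchor's copy. Conversely, every such set sums to zero.

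There are at most $(n+1)^b$ sums of $b$ possible labels. Assign each generator a random integer between $1$ and $2(n+1)^b$. With positive probability no nonzero sum becomes zero. Fix such an assignment, and let $T$ be the largest absolute value of a possible label. Replace the label $t$ by the vector
$$\Big(\frac1b+\frac{t}{2b^2T},\ \frac1b-\frac{t}{2b^2T}\Big).$$
Any $b-1$ items fit in a bin, and no $b+1$ do. A set of $b$ items fits exactly when its labels sum to zero.

Suppose $\sigma=0$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ there are enough connectors for the matchings of all copies. We then fill $M\mu$ bins with $b$ items each and pack the rest $b-1$ at a time. Thus
$$LP\le Opt\le\frac{n-M\mu}{b-1}+1.$$

Suppose $\sigma=1$. In a fractional packing, the bins with $b$ items induce a fractional matching of usable edges in each copy. Counting items, and using Lemma 4 and $Mm\ge n/5$, gives
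$$LP\ge\frac{n-M\mu}{b-1}+\frac{\vartheta n}{40k^4(k+h)}.$$
The two bounds differ by more than $2\epsilon n$. So an $\epsilon$-estimator determines $\sigma$ with probability at least $3/4-o(1)$.

Present the items in a uniformly random order, and let $p=2/\log^{(h-1)}n$. Every query to a new position returns a uniformly random unread item. An algorithm with at most $pn/2$ queries can therefore be simulated from a $p$-sample of the items, except with probability $o(1)$. Such a sample can be generated from the views of the $M$ copies. By Lemma 5, their joint laws for $\sigma=0$ and $\sigma=1$ are at distance at most $M/n=o(1)$. This is a contradiction. ∎

All items in this proof have the same coordinate sum. Sampling in proportion to that sum therefore gives no advantage.

**Theorem 8.** For every $\epsilon\in(0,1)$ there is $h=O(\epsilon^{-2})$ such that, for all large $n$, the class of all packing instances has an $\epsilon$-estimator that reads at most $n/\log^{(h)}n$ uniformly random items. If every feasible set has at most $k$ items, for a fixed $k$, one can take $h=O(k/\epsilon)$.

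The proof is given in Section 6.3.

**Proof of Theorem 6.** The upper bounds follow from Theorem 8. For the lower bound in part 1, take $k=2h$ in Theorem 7. Since $(1-1/h)^h\ge1/4$, we get $H(\epsilon)\ge h$ whenever $\epsilon\le1/(19200\,h^5)$. Further coordinates can be set to zero. For part 2, take $k=3$, so that $b=10$. Then $H(\epsilon)\ge h$ whenever $\epsilon\le3^{-h}/(8100(h+3))$. ∎

**Corollary 9 (Hierarchy).** Consider two-dimensional instances with coordinates in $(1/11,1/9)$. For every $h$ there are $\epsilon>0$ and $h'>h$ such that, for all large $n$, an $\epsilon$-estimator exists with $n/\log^{(h')}n$ queries but not with $n/\log^{(h)}n$ queries.

**Proof.** Apply Theorem 7 with $k=3$ and $h+1$ levels, and then Theorem 8. ∎

## 5. Estimating a Sparse Program

We now start afresh with notation. Fix $k\ge2$, and call a nonempty subset of $V$ *small* if it has at most $k$ elements. Let $w$ give each small set a weight in $[0,1]$, with weight $0$ on singletons. Write $y(e)=\sum_{v\in e}y_v$. By duality,
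$$\nu=\max\Big\{\sum_ew(e)x_e:\ x\ge0,\ \sum_{e\ni v}x_e\le1\ \forall v\Big\}=\min\{y(V):\ y\ge0,\ y(e)\ge w(e)\ \forall e\}.$$
Theorem 8 will follow from the next statement.

**Theorem 10.** There is an absolute constant $C$ with the following property. Let $\epsilon,p\in(0,1/2]$ and $n\ge\exp^{(\lceil C/\epsilon\rceil)}(k/p)$. From the weights of the small subsets of a $p$-sample, one can compute $a$ with $E|a-\nu|\le\epsilon n$.

Until the last step of the proof, assume that $p\le1/4$, that $1/\epsilon$ is an integer, and that all weights are multiples of $\epsilon$. Parameters $D$ and $K$ are always at least $k/(\epsilon p)$. We write $\mathrm{el}(D)$ for a quantity that is determined by $D,k,\epsilon,p$ and is at most $\exp^{(c)}(D)$ for an absolute constant $c$. For the analysis, fix an optimal solution $x$ of the maximization problem.

**Definition 11.** Let $L$ be a family of small sets of size at least two, called *links*. Let $d(v)$ be the number of links that contain $v$.

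- The *parts* of a small set $e$ are the connected components of the hypergraph on $e$ formed by the links contained in $e$. A small set with one part is a *block*. Otherwise it is *split*. Every part is a block.
- A pair of elements of $e$ *crosses* $e$ if they lie in different parts.
- $L$ is *$D$-tame* if $\sum_v\exp(d(v)^{1/k}/D)\le Dn$.
- A function on small sets is *visible* if its value at $A$ can be computed from the weights inside the union of $A$ and the samples drawn so far. A family is visible if its indicator function is.

The algorithm never lists a visible object. It only keeps the rule that evaluates it.

If $L$ is $D$-tame, then for every $j\ge1$,
$$\sum_vd(v)^j\le(kj)!\,D^{kj+1}n.\tag{3}$$
A block can be grown from any one of its elements by adding fewer than $k$ links, each meeting the current set. Starting from an element of largest degree shows that there are at most $\sum_v(1+kd(v))^k\le\mathrm{el}(D)n$ blocks.

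For a function $z$ from the blocks to $[0,1]$, put
$$\Phi(z)=\min\{y(V):\ y\ge0,\ y(A)\ge\max(z(A),w(A))\text{ for every block }A\}.$$
A split set $e$ is *violated* by $z$ if the sum of $z$ over its parts is less than $w(e)$. Let $\mathrm{viol}(z)$ be the sum of $x_e$ over the violated sets. A feasible $y$ for $\Phi(z)$ satisfies $y(e)\ge w(e)$ on every small set that is not violated. Therefore
$$\Phi(z)\ge\nu-\mathrm{viol}(z).\tag{4}$$

### 5.1. Extrapolating the Sampling Rate

**Lemma 12.** Let $0<\rho\le p$ and $M\ge1$. Let $F$ be a real polynomial with $|F|\le M$ at all complex points within distance $\rho$ of $[p/2,1]$. Put $J=\lceil4/\rho\rceil$ and $m=\lceil\log(M/\epsilon)\rceil$. There are $6^{J-1}m+1$ points of $[p/2,p]$, independent of $F$, such that the values of $F$ there, each known within $M2^{-6^Jm}$, determine $F(1)$ within $\epsilon$.

**Proof.** Cauchy's estimate gives $|F^{(j)}|\le Mj!\rho^{-j}$ on $[p/2,1]$. Let $\ell=(1-p)/J\le\rho/4$.

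Suppose $F$ is known within $M2^{-6j}$ at $j+1$ equally spaced points spanning $[a-\ell,a]$. Interpolate, and evaluate at a point of $[a,a+\ell]$. The absolute values of the Lagrange coefficients sum to at most
$$\sum_{i=0}^j\frac{(2j)^j}{i!\,(j-i)!}=\frac{(4j)^j}{j!}\le11^j.$$
The interpolation remainder is at most $M(2\ell/\rho)^{j+1}\le M2^{-j-1}$. The total error is therefore at most $M2^{-j}$. Apply this step $J$ times, starting with $a=p$ and $j=6^{J-1}m$. ∎

### 5.2. The Estimator

**Lemma 13.** Let $L$ be $D$-tame. For each $S\subseteq V$ one can compute a number $\widehat\Phi_S(z)$ from the restrictions of $w$, $L$ and $z$ to $S$, with the following property. For some $K=\mathrm{el}(D)$, every fixed $z$, and a $p$-sample $S$,
$$\Pr\big[|\widehat\Phi_S(z)-\Phi(z)|>2\epsilon n\big]\le Ke^{-n/K}.$$

**Proof.** By (3), there is $\Delta=\mathrm{el}(D)$ such that at most $\epsilon n$ elements have degree above $\Delta$. For $U\subseteq V$, call $v\in U$ *light* if it lies in at most $\Delta$ links contained in $U$. Define
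$$\Psi_U(y)=\sum_vy_v+\sum_A\max\{0,\ z(A)-y(A),\ w(A)-y(A)\}.$$
Here $v$ ranges over the light elements, $y_v\in[0,1]$, and $A$ ranges over the blocks of light elements. Each element lies in at most $b=(1+k\Delta)^k$ of these blocks.

We have $\min\Psi_V\le\Phi(z)\le\min\Psi_V+\epsilon n$. For the second inequality, add each penalty term to one variable of its block, and set $y_v=1$ on the elements that are not light.

Run $r=\lceil b/\epsilon\rceil^2$ steps of subgradient descent, and let $g(U)$ be the value of $\Psi_U$ at the average iterate. Then
$$|g(V)-\Phi(z)|\le\epsilon n.$$

Assign each term of $\Psi_U$ to the least element involved in it. This writes $g=\sum_vg_v$ with $0\le g_v\le2b$. Call two elements adjacent if they share a link. The value $g_v(U)$ is determined by a search from $v$ to depth $R=k(r+1)$ through light elements. At each element reached, the search either lists all its links inside $U$ or finds $\Delta+1$ of them. It finds at most $Q=(\Delta+1)(1+k\Delta)^R$ links in total, counted with repetition.

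Let $F(\lambda)$ be the expectation of $g(U)/n$ for a $\lambda$-sample $U$. It is a polynomial in $\lambda$.

**Claim 13.1.** Let $\theta=(p/4)^k$ and $\rho=\theta/(16k)$. Then $|F|\le b2^{Q+3}$ within distance $\rho$ of $[p/2,1]$.

*Proof.* We implement the search by a decision tree that tests membership in $U$. First test $v$. To process an element, go through its links in a fixed order. Skip a link if one of its elements is known to be outside $U$. Otherwise make an *attempt*, which tests all its untested elements.

Under a $\lambda$-sample with $\lambda\ge p/4$, each attempt finds a link inside $U$ with conditional probability at least $\theta$. So the number of attempts is dominated by a sum of $Q+1$ independent geometric variables $G$ with parameter $\theta$. For $1\le s\le1+\theta/4$,
$$Es^G=\frac{\theta s}{1-(1-\theta)s}\le2.$$

Let $\zeta$ be within $\rho$ of $[p/2,1]$. Put $\sigma=|\zeta|+|1-\zeta|\le1+2\rho$ and $\lambda=|\zeta|/\sigma$. Then $\lambda\ge p/4$ and $\sigma^k\le1+\theta/4$.

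A leaf reached by $i$ positive and $j$ negative answers contributes its value times $\zeta^i(1-\zeta)^j$ to the polynomial $Eg_v$. The modulus of this factor is $\sigma^{i+j}\lambda^i(1-\lambda)^j$. Summing over the leaves bounds the modulus of the polynomial by
$$2b\,E_\lambda\sigma^{\mathrm{depth}}\le2b\,\sigma\,2^{Q+1}\le b2^{Q+3}.$$
Averaging over $v$ proves the claim. ∎

By Lemma 12, it suffices to estimate $F$ within $1/\mathrm{el}(D)$ at $\mathrm{el}(D)$ points $\lambda\le p$. At each such point, use the mean of $g(U)/n$ over a $(\lambda/p)$-sample $U$ of $S$. This estimate is unbiased.

Let $\beta_v$ be the number of elements within distance $R+1$ of $v$. Changing whether $v\in S$ changes the estimate by at most $2b\beta_v/n$. The sum $\sum_v\beta_v^2$ is at most the number of walks of length $2R+2$, where a walk may stay in place. Charge each walk to an element of largest degree on it. By (3),
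$$\sum_v\beta_v^2\le(2R+3)\sum_v(1+kd(v))^{2R+2}\le\mathrm{el}(D)n.$$
Let $\widehat\Phi_S(z)$ be $n$ times the extrapolated value of $F(1)$. The bounded differences inequality and a union bound over the points finish the proof. ∎

## 6. Randomized Algorithm for All Packing Instances

### 6.1. Selecting a Small Family of Candidates

Let $X$ be a set of pairs and $Y$ a set of elements. We say that $(X,Y)$ *excuses* a split set $e$ if $e$ meets $Y$ or some pair of $X$ crosses $e$.

**Lemma 14.** Let $L$ be visible and $D$-tame, and let $K\ge D$. Using $k$ new samples of rate at most $p$, one can construct a family $\mathcal Z$ of visible functions from the blocks to $[0,1]$. For some $K'=\mathrm{el}(K)$, the following hold with probability at least $1-\epsilon$.

1. $|\mathcal Z|\le e^{n/(2K)}$.
2. Some $z\in\mathcal Z$ has $\Phi(z)\le\nu+2\epsilon n$, and all its violated sets are excused by some $(X,Y)$ with $|X|\le K'n$ and $|Y|\le\epsilon p^kn$.

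**Proof.** Let the number of blocks be at most $Nn$, where $N=\mathrm{el}(K)$. Put
$$\gamma=\frac{\epsilon^2p^k}{12k^2NK}.$$
Round an optimal dual solution up to multiples of $\epsilon$, call it $y$, and put $f(A)=\min(1,y(A))$. Order the parts $A_1(e),A_2(e),\dots$ of a set $e$ by their least elements.

We first construct $z$ using $y$. Start with $f_1=\dots=f_k=f$ and $X=Y=\emptyset$. We maintain the invariant
$$\sum_jf_j(A_j(e))\ge w(e)\quad\text{for every unexcused split set }e.\tag{5}$$
Step $i$, for $i=1,\dots,k$, replaces $f_i$. At its start we have $|X|\le K_in$, where $K_1=1$.

First add to $Y$ all elements that lie in more than $\Delta=K_i/\gamma$ pairs of $X$. There are at most $2\gamma n$ of them. Then draw a $q$-sample $F_i$, with $q=\gamma/(k\Delta)$. Call a block $A$ *clean* if it misses $Y$ and no pair of $X$ joins $A$ to $F_i\setminus A$. A block that misses $Y$ fails to be clean with probability at most $\gamma$.

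For a split set $e$ with an $i$-th part, its *petal* is $e\setminus A_i(e)$, and its *demand* is
$$w(e)-\sum_{j\ne i}f_j(A_j(e)).$$
Let $z_i(A)$ be the maximum of $0$ and the demands of the split sets whose $i$-th part is $A$ and whose other parts are clean subsets of $F_i$. If $A$ is clean, none of these sets is excused. By (5),
$$z_i(A)\le f(A)\quad\text{for every clean block }A.\tag{6}$$

Put $m=\lceil q^{-k}\ln(1/\gamma)\rceil$. A *flower* at $A$ is a family of unexcused split sets with $i$-th part $A$ and pairwise disjoint petals. Call $A$ *unlucky* if it has a flower of size $m$ in which every demand exceeds $z_i(A)$.

**Claim 14.1.** A block is unlucky with probability at most $2\gamma$.

*Proof.* We may assume it has a flower of size $m$. Before drawing $F_i$, fix one that maximizes the least demand. With probability at least $1-\gamma$, one of its petals lies in $F_i$.

Condition on which petal is the first to do so, and let $e$ be its set. Each element outside $e$ still lies in $F_i$ with probability at most $q$. Since $e$ is unexcused, a part of its petal can fail to be clean only through one of at most $k\Delta$ neighbors in $X$ outside $e$. This has probability at most $\gamma$. Otherwise $z_i(A)$ is at least the demand of $e$, and $A$ is not unlucky. ∎

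For every block $A$ that is not unlucky, choose a maximal flower whose demands all exceed $z_i(A)$. It has fewer than $m$ members. Add to $X$ all pairs that join the least element of $A$ to an element of one of its petals. Then add one element of each unlucky block to $Y$.

By maximality, every set whose demand exceeds the value of $z_i$ on its $i$-th part is now excused. So (5) remains true when we set $f_i=z_i$. We may take $K_{i+1}=K_i+kmN$. Since $K_{i+1}\le(K_i/\gamma)^{O(k)}$, the final bound $K'=K_{k+1}$ is $\mathrm{el}(K)$.

Let $z=\max_iz_i$. By (5), every set violated by $z$ is excused. Let $B$ be the number of blocks that at some step missed $Y$ but were not clean. Raise $y$ to $1$ on $Y$ and on one element of each of these blocks. By (6),
$$\Phi(z)\le\nu+\epsilon n+|Y|+B.$$
Moreover, $E|Y|\le4k\gamma Nn$ and $EB\le k\gamma Nn$.

It remains to remove the use of $y$. For each $i$, record in a table which blocks inside $F_i$ are clean, and the values of $f_1,\dots,f_k$ on them at step $i$. Given these tables, $z$ is visible. Let $\mathcal Z$ consist of the functions obtained from all possible tables.

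A table entry has at most $2(1+1/\epsilon)^k\le e^{2k/\epsilon}$ possible values, and the expected total number of entries is at most $k\gamma Nn$. Hence $E\ln|\mathcal Z|\le2k^2\gamma Nn/\epsilon$. By Markov's inequality, each of the events
$$|Y|>\epsilon p^kn,\qquad B>\epsilon n/2,\qquad\ln|\mathcal Z|>n/(2K)$$
has probability at most $\epsilon/3$. ∎

### 6.2. Adding and Removing Links

The algorithm will find excusing pairs only inside a sample. The next lemma turns them into links on all of $V$. It makes no stability assumption on the rule that finds the pairs.

**Lemma 15.** Suppose a rule assigns to every $U\subseteq V$ a set $X(U)$ of at most $K'n$ pairs in $U$, where $K'\ge k/(\epsilon p)$. Suppose it uses only the weights inside the union of $U$ and the earlier samples. From one new $2p$-sample, one can define a visible family $L^+$ of links with the following properties.

1. $E|L^+|\le\mathrm{el}(K')n$.
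2. For every small set $e$, every set $\Pi$ of pairs in $e$, and a $p$-sample $S$,
$$\Pr[\pi\subseteq\ell\subseteq e\text{ for some }\pi\in\Pi,\ \ell\in L^+]\ \ge\ \Pr[X(S\cup e)\cap\Pi\ne\emptyset]-\epsilon.$$

**Proof.** For a pair $\pi$, let $\phi_\pi(U)$ be the probability that $\pi\in X(U')$, where $U'$ is a uniformly random subset of $U$. Then $\sum_\pi\phi_\pi(U)\le K'n$. Put $\theta=\epsilon/(k^24^k)$.

Call $v\in U$ *essential* for $(\pi,U)$ if $\phi_\pi(U\setminus\{v\})\le\phi_\pi(U)/2$. A small set $\ell\subseteq U$ *qualifies in $U$* if it contains a pair $\pi$ such that $\phi_\pi(U)\ge\theta$ and every element of $\ell$ is essential for $(\pi,U)$. Draw a $2p$-sample $F$, and let
$$L^+=\{\ell:\ \ell\text{ qualifies in }F\cup\ell\}.$$
This family is visible.

*Property 1.* Suppose $\phi=\phi_\pi(U)\ge\theta$. Let $I$ be the indicator of $\pi\in X(U')$. Let $\chi_v$ be $1$ if $v\in U'$ and $-1$ otherwise. An essential element $v$ has $E[I\chi_v]\ge\phi/2$. Bessel's inequality gives $\sum_v(E[I\chi_v])^2\le\phi$, so at most $4/\theta$ elements are essential.

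Thus at most $2^{4/\theta}K'n/\theta$ sets qualify in any $U$. Also,
$$\Pr[\ell\in L^+]\le(2p)^{-k}\Pr[\ell\subseteq F\text{ and }\ell\text{ qualifies in }F].$$
Summing over $\ell$ proves the bound.

*Property 2.* Suppose $\phi_\pi(F\cup e)\ge2^k\theta$ for some $\pi\in\Pi$. Start with $\ell=e$, and repeatedly remove an element of $\ell$ that is not essential for $(\pi,F\cup\ell)$. Each removal keeps at least half of $\phi_\pi(F\cup\ell)$. The two elements of $\pi$ are always essential. The process therefore ends with a set $\ell\in L^+$ such that $\pi\subseteq\ell\subseteq e$.

Now let $S$ be a uniformly random subset of $F$, so that $S$ is a $p$-sample. Given $F$, the set $S\cup e$ is a uniformly random subset of $F\cup e$ conditioned to contain $e$. Hence
$$\Pr[\pi\in X(S\cup e)\mid F]\le2^k\phi_\pi(F\cup e).$$
If every $\pi\in\Pi$ has $\phi_\pi(F\cup e)<2^k\theta$, then $X(S\cup e)$ meets $\Pi$ with conditional probability at most $k^24^k\theta=\epsilon$. ∎

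We measure progress by the potential
$$P(L)=\sum_ex_e\cdot(\text{number of parts of }e\text{ with respect to }L).$$
It lies in $[0,n]$, because $\sum_ex_e|e|\le n$.

**Lemma 16.** Let $L$ be visible, with $|L|\le Kn$. From one new sample of rate at most $p$, one can define a visible $L'\subseteq L$ such that $EP(L')\le P(L)+2\epsilon n$, and $L'$ is $\mathrm{el}(K)$-tame with probability at least $1-\epsilon^2$.

**Proof.** Put $\Delta=k^2K/\epsilon$ and $q=\epsilon/(k^2\Delta)$, and draw a $q$-sample $F$. Remove a link $\ell$ if some $\ell'\in L$ meets $\ell$ and satisfies $\emptyset\ne\ell'\setminus\ell\subseteq F$.

At most $\epsilon n/k$ elements have degree above $\Delta$. The sets that contain one of them increase the potential by at most $\epsilon n$ in total. Any other small set loses a link with probability at most $k^2\Delta q=\epsilon$. This proves the bound on $EP(L')$.

Call $\ell$ *$j$-crowded* if $j$ links $\ell'\in L$ meet it and have nonempty, pairwise disjoint differences $\ell'\setminus\ell$. Such a link survives with probability at most $\exp(-q^kj)$. By the sunflower lemma, an element whose degree in $L'$ exceeds $(kj)^k$ lies in a surviving $j$-crowded link. The expected number of these elements is therefore at most $kKn\exp(-q^kj)$.

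Put $D'=6kK/(\epsilon^2q^k)$, and let $d'$ denote the degree in $L'$. Then
$$E\sum_v\exp\big(d'(v)^{1/k}/D'\big)\le2n+kKn\sum_{j\ge1}\exp\big(k(j+1)/D'-q^kj\big)\le\frac{6kKn}{q^k}.$$
By Markov's inequality, $L'$ is $D'$-tame with probability at least $1-\epsilon^2$. ∎

### 6.3. Full Approximation Scheme

**Algorithm Approximate-Fractional-Matching**

Input: the parameters $k,\epsilon,p,n$, and sample access to $w$.

Output: an estimate of $\nu$.

Steps:

1. Let $L_1:=\emptyset$ and $D_1:=k/(\epsilon p)$. For $t=1,\dots,1/\epsilon$, perform steps 2–6, taking parts and blocks with respect to $L_t$.
2. Take $K$ from Lemma 13 for $D_t$, enlarged so that $K\ge\max(D_t,\epsilon^{-2}p^{-2k})$. Obtain $\mathcal Z$ and $K'$ from Lemma 14.
3. Define the following rule for $U\subseteq V$. Call $z\in\mathcal Z$ *admissible* if its violated subsets of $U$ are excused by some $(X,Y)$ inside $U$ with $|X|\le K'n$ and $|Y|\le\epsilon p^kn$. Let $z_U$ minimize $\widehat\Phi_U$ among the admissible functions, and let $(X(U),Y(U))$ witness its admissibility. Break ties in a fixed way. If no function is admissible, let $X(U):=\emptyset$.
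4. Draw a new $p$-sample $S$. Let $a_t$ be $\widehat\Phi_S(z_S)$ truncated to $[0,n]$, or $0$ if no function is admissible.
5. Apply Lemma 15 to the rule $X(\cdot)$ to obtain $L^+$.
6. Apply Lemma 16 to $L_t\cup L^+$, with the size bound $K''n$ specified below. Let $L_{t+1}$ be the result, and let $D_{t+1}$ be the tameness parameter from that lemma.
7. Output the average $a$ of the numbers $a_t$.

**End of Algorithm**

In step 6, choose $K''=\mathrm{el}(D_t)$ so that $K''\ge D_t$, and $E|L_t\cup L^+|\le\epsilon^2K''n$ whenever $L_t$ is $D_t$-tame. This is possible by (3) and Lemma 15. All sampling rates are fixed in advance, and $D_{t+1}=\mathrm{el}(D_t)$.

**Proof of Theorem 10.** Assume $n\ge\exp^{(\lceil c/\epsilon\rceil)}(D_1)$ for a sufficiently large absolute constant $c$. Then $(K+1)e^{-n/(2K)}\le\epsilon$ in every round.

**Claim 10.1.** Condition on the rounds before $t$, and suppose that $L_t$ is $D_t$-tame. Then $L_{t+1}$ is $D_{t+1}$-tame with probability at least $1-2\epsilon^2$, and
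$$E|a_t-\nu|\le P(L_t)-EP(L_{t+1})+10\epsilon n.$$

*Proof.* The size bound in step 6 fails with probability at most $\epsilon^2$. Lemma 16 therefore gives the first assertion, and also
$$EP(L_{t+1})\le EP(L_t\cup L^+)+3\epsilon n.\tag{7}$$

For a fixed $z$, let $W_z$ be the sum of $x_ep^{-|e|}$ over the violated sets $e\subseteq S$. Its mean is $\mathrm{viol}(z)$, and one element changes it by at most $p^{-k}$. So $\mathrm{viol}(z)\le W_z+\epsilon n$ except with probability $e^{-n/K}$.

The sample $S$ is independent of $\mathcal Z$. By Lemma 13 and a union bound, the following hold together with probability at least $1-2\epsilon$: both conclusions of Lemma 14, and, for all $z\in\mathcal Z$,
$$|\widehat\Phi_S(z)-\Phi(z)|\le2\epsilon n,\qquad\mathrm{viol}(z)\le W_z+\epsilon n.$$

On this event, the function in part 2 of Lemma 14 is admissible, so $a_t\le\nu+4\epsilon n$. Let $W$ be the sum of $x_ep^{-|e|}$ over the sets $e\subseteq S$ crossed by a pair of $X(S)$. The sets that meet $Y(S)$ contribute at most $p^{-k}|Y(S)|\le\epsilon n$ to $W_{z_S}$. Hence $\mathrm{viol}(z_S)\le W+2\epsilon n$, and (4) gives $a_t\ge\nu-W-4\epsilon n$. Allowing for the failure of the event,
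$$E|a_t-\nu|\le EW+6\epsilon n.\tag{8}$$

Finally,
$$EW=\sum_ex_e\Pr[\text{a pair of }X(S\cup e)\text{ crosses }e].$$
A new link inside $e$ that contains a crossing pair reduces the number of parts of $e$. Apply Lemma 15 with $\Pi$ the set of pairs that cross $e$. This gives
$$EW\le P(L_t)-EP(L_t\cup L^+)+\epsilon n.\tag{9}$$
Inequalities (7)–(9) prove the claim. ∎

The family $L_1$ is tame. So each $L_t$ fails to be $D_t$-tame with probability at most $2\epsilon$. Since $a_t$, $\nu$ and the potential all lie in $[0,n]$, we have unconditionally
$$E|a_t-\nu|\le EP(L_t)-EP(L_{t+1})+14\epsilon n.$$
Averaging over the $1/\epsilon$ rounds gives $E|a-\nu|\le15\epsilon n$. Rounding arbitrary weights to multiples of $\epsilon$ adds at most $\epsilon n$ to the error.

The rates of all the samples sum to at most $(k+4)p/\epsilon$, so they can be generated from one sample of that rate. For a prescribed error $\epsilon_0$ and rate $p_0$, take $1/\epsilon=\lceil16/\epsilon_0\rceil$ and $p=\epsilon p_0/(k+4)$. Our assumption on $n$ then follows from $n\ge\exp^{(\lceil C/\epsilon_0\rceil)}(k/p_0)$, for a suitable absolute constant $C$. ∎

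**Proof of Theorem 8.** Let $LP_k$ be the fractional optimum when only feasible sets of size at most $k$ are allowed. Splitting each set $C$ into $\lceil|C|/k\rceil$ pieces shows that
$$LP\le LP_k\le LP+n/k.$$
Take $k=\lceil2/\epsilon\rceil$. If a bound $k\ge2$ on the size of the feasible sets is given, use it instead, so that $LP_k=LP$.

Put $w(C)=(|C|-1)/k$ for feasible small sets, and $w(C)=0$ for the other small sets. Every solution of the program for $LP_k$ satisfies $\sum_Cx_C=n-\sum_C(|C|-1)x_C$. Conversely, every fractional matching of feasible small sets can be completed to such a solution by singletons. Hence $LP_k=n-k\nu$.

Apply Theorem 10 with error $\epsilon/(10k)$ and rate $p=k/\log^{(h)}n$, where $h=\lceil10Ck/\epsilon\rceil$. By Markov's inequality, $n-ka$ is within $\epsilon n/2$ of $LP_k$ with probability at least $4/5$. With probability $1-o(1)$, the sample has at most $2pn\le n/\log^{(h+1)}n$ items. We abort if it is larger. The success probability is at least $3/4$ for large $n$. ∎

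## 7. Conclusions

For one-dimensional items of size bounded away from zero, a constant number of samples gives an approximation scheme. With a second coordinate, the fractional optimum can still be estimated from $o(n)$ items. However, the query complexity passes through infinitely many levels $n/\log^{(h)}n$ as the accuracy improves. For unrestricted two-dimensional items, the level is polynomial in $1/\epsilon$. Up to the exponent of this polynomial, two-dimensional vector packing is as hard as any packing problem in our model.

Three questions remain open. The exponent of the height lies between $1/5$ and $2$, and we do not know its value. For a fixed number of items per bin, our bounds on the height are logarithmic and linear in $1/\epsilon$. Finally, our estimator searches an exponentially large family, and we do not know whether the same query bound can be reached in polynomial time.
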